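\documentclass[a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\lnn}{\ell^2(\mathbb{N})}
\DeclareMathOperator{\spike}{spike}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\KL}{KL}

\title[Coherence-free generative sensing]{Coherence-free generative sensing in infinite dimension with a single random modulation}
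\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guarantees for Fourier sampling with a general generative prior depend on a coherence parameter of the generator or, if the signal is first randomly modulated, on the ambient dimension. We remove both dependences. Suppose that a model in $\ell^2(\mathbb N)$ is covered by $e^H$ balls of radius $\rho$. After one random sign modulation, $O(H\log H)$ uniformly random Fourier samples recover each fixed signal with probability $0.99$, up to a constant multiple of the model mismatch, the noise level and $\rho$. This is the Gaussian rate up to one logarithm. It applies to every Lipschitz generator on a $k$-dimensional ball, for which $H$ is linear in $k$. If the signs are replaced by a single random chirp, $O(H^2)$ samples suffice. No restricted isometry property on the whole range can give these rates: for some generators it requires order $k^2$ samples with signs, and exponentially many with a chirp. We prove instead a restricted isometry property on a random subset of a net, which contains each given point of the net with high probability. Our decoder is least squares on this subset and is not computationally efficient. Exact posterior sampling achieves the same rates for signals drawn from the prior.
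\end{abstract}

\maketitle

\section{Introduction}

Many imaging devices record a few values of a Fourier transform, and reconstruction is possible only because the object is known to be simple. In classical compressed sensing, simple means sparse \cite{CRT}. In generative compressed sensing, it means close to the range $R(G)$ of a map $G$ with $k$ latent variables. For Gaussian measurements, the cost of such a prior is its metric entropy. If $R(G)$ is covered by $e^H$ balls of radius $\rho$, then $O(H)$ measurements give accuracy of order $\rho$ \cite{Bora}. For a Lipschitz generator on the unit ball, $H$ is of order $k\log(\Lip(G)/\rho)$, and this number of measurements is optimal in the worst case \cite{KKP,LS}.

For Fourier measurements, Angella, Pastore and Santacesaria \cite{APS} recently argued that the unknown should be an element of a Hilbert space, and that the number of samples should reflect the intrinsic dimension of the prior and not a discretization. They consider ReLU networks of depth $d$ and width $k_d$ with a final linear map into $\lnn$. Extending \cite{Berk22,Berk23}, they prove a restricted isometry property on $R(G)-R(G)$, called the Gen-RIP, from
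\[
 m\gtrsim \|\alpha\|^2\,kd\log(2ek_d/k)
\]
samples, where $\alpha$ is the local coherence of the generator. The factor $\|\alpha\|^2$ is at least of order $k$ when the range is $k$-dimensional, and it can be as large as the width. Their argument excludes smooth activations, which they list as an open problem, and infinite-dimensional hidden layers.

This leads to the following question. \emph{Is there one Fourier-type acquisition, chosen without knowledge of the generator, that achieves nearly the Gaussian rate for every generator at infinite resolution?}

The usual remedy for coherence is to multiply the signal by one random mask before sampling its Fourier transform \cite{Romberg,Puy}. In $\CC^N$, the results of Krahmer and Ward \cite{KW} and of Haviv and Regev \cite{HR} then give a restricted isometry on any $e^H$ points from $O(H\log^2H\log N)$ samples. This bound is void when $N=\infty$, and the loss is real: we show that in $\lnn$ the Gen-RIP can require order $k^2$ samples when $H$ is of order $k$. Nevertheless, the answer to the question is yes.

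Our results are as follows. In this list the failure probability is a fixed constant.
\begin{itemize}
\item \emph{A restricted isometry with outliers.} For any $e^H$ points of $\lnn$, one sign mask and $O(H\log H)$ Fourier samples give a near isometry on an explicit random subset that contains each given point with high probability (Theorem~\ref{thm:rip}). The sample size is optimal up to the factor $\log H$.
\item \emph{Recovery without coherence.} Least squares over this subset of a $\rho$-net recovers each fixed signal stably, up to an additive error of order $\rho$ (Theorem~\ref{thm:rec}). This covers all Lipschitz generators on a $k$-dimensional ball, whatever their activations and hidden spaces (Corollary~\ref{cor:gen}). Exact posterior sampling has the same guarantee for signals drawn from the prior (Corollary~\ref{cor:post}).
\item \emph{One random number is enough.} With a quadratic chirp of random rate in place of the mask, the same conclusions hold from $O(H^2)$ samples.
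\item \emph{The Gen-RIP cannot give these rates.} For some $8$-Lipschitz generators on the unit ball, the Gen-RIP needs $\Omega(k^2)$ samples with a mask and $2^{\Omega(k)}$ samples with a chirp. So does stability of ordinary least squares under worst-case noise (Proposition~\ref{prop:lower}).
\end{itemize}

The gain has a price. The device must be able to apply the modulation; without it, coherence cannot be removed (Proposition~\ref{prop:lower}(i)). The guarantee holds for each signal with high probability, and not for all signals at once. Finally, our results concern the number of measurements and not the cost of decoding.

\subsection{Related work}

\textit{Fourier sampling with generative priors.} Coherence-based guarantees begin with \cite{Berk22,Berk23}. Lipschitz generators and general linear measurements are treated in \cite{ACD}, and recent developments include \cite{APS,DD,PSY}. In these works the sample size contains a coherence or Christoffel function of the model. Measurements with independent heavy-tailed rows are treated in \cite{JLDC}. Drawing a new mask for each sample would make our rows independent. The difficulty in the present paper is that all samples share one modulation.

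\textit{Random modulation.} Random convolution and spread spectrum sampling were developed for sparse signals in \cite{Romberg,Puy}, and chirp modulation has been implemented in magnetic resonance imaging \cite{PuyMRI}. Related matrices are the fast Johnson--Lindenstrauss transforms \cite{AC}. The closest earlier results are the embedding theorems for arbitrary sets in \cite{KW,ORS}. They hold for all pairs of points, and their sample sizes grow with $N$. Our lower bound for masks uses Dirac combs, as do the lower bounds for sparse vectors in \cite{BLM,BLLMR}.

\textit{Posterior sampling.} Jalal, Karmalkar, Dimakis and Price \cite{JKDP} proved that posterior sampling succeeds from $O(H)$ Gaussian measurements when $e^H$ balls cover most of the prior. Versions for structured measurements, in terms of coherence or Christoffel functions, appear in \cite{AH,RHSA}. We use the observation of \cite{JMRI} that posterior sampling competes with any decoder.

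\textit{Tools.} Discarding points to improve an embedding is the idea of metric Ramsey theory \cite{MN}. Comparing sampled and true energies one level set at a time comes from \cite{Bourgain,HR}. Replacing a union bound by a change of measure is the PAC-Bayesian method, which is combined with chaining in \cite{AB} and applied to quadratic forms in \cite{Oliveira}. Our chains are produced by Gaussian denoising, as in stochastic localization \cite{Eldan}, and their total cost is bounded by a case of Verd\'u's mismatched estimation identity \cite{Verdu}. The moment bound for chirps is Zygmund's \cite{Zygmund}.

\subsection{Structure of the paper}
Section~\ref{sec:setup} describes the measurements and the decoder, and states the guarantees. Section~\ref{sec:lower} states the lower bounds. All proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists the remaining questions.

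\section{Setup and Main Results}\label{sec:setup}

The unknown is a vector $x_0$ in the complex space $\lnn$, and the data are
\[
 b=SUx_0+\eta\in\CC^m .
\]
Here $\eta$ is noise, and $S$ and $U$ are defined next. Everything in this section applies equally to $\CC^N$, with constants independent of $N$.

\begin{definition}[Random orthonormal system]
Let $(\Xi,\mu)$ be a probability space and let $\omega$ be a random variable. Let $\varphi_j(\omega,\xi)$, $j\in\N$, be jointly measurable functions that are orthonormal in $L^2(\mu)$ for every $\omega$. Let $\xi_1,\dots,\xi_m$ be independent with law $\mu$, and independent of $\omega$. We set
\[
 Ux=\sum_j x_j\varphi_j(\omega,\cdot),\qquad Sf=(f(\xi_1),\dots,f(\xi_m)),\qquad
 \hat\mu=\frac1m\sum_{i=1}^m\delta_{\xi_i}.
\]
\end{definition}

Thus $U$ is an isometry into $L^2(\mu)$, and $\frac1m\|SUx\|^2=\int|Ux|^2\,d\hat\mu$. To define point values, cut the series at the first index where the tail of $x$ has norm at most $2^{-n}$, and let $n\to\infty$. The limit exists $\mu$-almost everywhere, and we put $0$ elsewhere. This version is jointly measurable in $(x,\omega,\xi)$. On a fixed finite-dimensional subspace we use the linear extension from a basis, which agrees with it almost surely for each given vector.

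\subsection{Modulations and their tails}

We have two examples in mind. Write $\TT=\R/\Z$.
\begin{itemize}
\item A \emph{sign mask} is the system $\varphi_j=\omega_j\phi_j$, where the $\omega_j$ are independent uniform signs and $(\phi_j)$ is a fixed orthonormal system with $|\phi_j|\le1$. The basic case is $\phi_j(\xi)=e^{2\pi ij\xi}$ on $\TT$.
\item A \emph{polynomial phase} of degree $q\ge2$ is the system
\[
 \varphi_j(\omega,\xi)=\exp\big(2\pi i(j\xi+\omega_2j^2+\dots+\omega_qj^q)\big),\qquad \xi\in\TT,
\]
where $\omega_2,\dots,\omega_q$ are independent and uniform on $\TT$. For $q=2$ it is a \emph{chirp}.
\end{itemize}
On $\TT$ the measure $\mu$ is uniform. If $x$ lists the pixels of an image and the $\phi_j$ are the discrete Fourier characters, a sign mask models masked Fourier imaging. If $x$ lists the Fourier coefficients of $f\in L^2(\TT^n)$ and the $\phi_j$ are the characters of $\TT^n$, it models point samples of a random convolution of $f$, with no discretization at all.

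Coherence is replaced by the following function, which does not involve the generator.

\begin{definition}[Tail function]
For $L>0$,
\[
 \psi(L)=\sup_{\|v\|=1}\E\int(|Uv|-L)_+^2\,d\mu .
\]
\end{definition}

\begin{lemma}\label{lem:tail}
A sign mask satisfies $\psi(L)\le16e^{-L^2/4}$. A polynomial phase of degree $q$ satisfies $\psi(L)\le(q/L^2)^{q-1}$.
\end{lemma}

The supremum is outside the expectation. So $\psi$ says that $Uv$ is spread out when $v$ is chosen before the modulation. A false candidate that fits the data is chosen after the modulation, and this is the obstacle to be overcome.

\subsection{Screening the model}

Fix a nonempty finite set $\M\subset\lnn$ and a number $H\ge\max\{1,\log|\M|\}$. Let $V$ be the real span of $\M$, with the real part of the inner product, denoted $\langle\cdot,\cdot\rangle$. Let $g$ be a standard Gaussian vector in $V$. For $s\ge0$ and $z\in V$ put
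\[
 a(s,z)=\frac{\sum_{u\in\M}u\,\exp(\langle z,u\rangle-s\|u\|^2/2)}{\sum_{u\in\M}\exp(\langle z,u\rangle-s\|u\|^2/2)} .
\]
This is the posterior mean of a uniform element $u\in\M$ given the observation $z=su+\sqrt s\,g$. For $x\in\M$ and $\ell\in\Z$, let $Q_x^\ell$ be the law of $a(s,sx+\sqrt s\,g)$, where $s$ is uniform on $[2^\ell,2^{\ell+1}]$ and independent of $g$. In words, we add artificial noise to $x$ and denoise it.

For $x'\ne x$, let $\ell(x,x')$ be the integer $\ell$ with $\frac14<2^\ell\|x-x'\|^2\le\frac12$. Define
\[
 h_\ell(x)=2^\ell\int\|y-x\|^2\,dQ_x^\ell(y),\qquad
 \beta_\ell(x)=\frac{h_\ell(x)}{H}+e^{-H}\,\#\{x'\in\M\setminus\{x\}:\ell(x,x')=\ell\}.
\]
None of these objects depends on the measurements.

Now fix $L\ge1$ and $\delta,\varepsilon\in(0,1)$, and put $\theta=\delta/128$ and $B=84/(\theta^2\varepsilon)$. For $v\in V$ define
\begin{align*}
 \spike(v)&=\int\big(|Uv|-L\|v\|\big)_+^2\,d(\mu+\hat\mu),\\
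 \disc(v)&=\theta m\,\sup_{\lambda\ge0}\Big(\big|\hat\mu(|Uv|>\lambda)-\mu(|Uv|>\lambda)\big|-2\theta\,\mu(|Uv|>\lambda)\Big).
\end{align*}
The first quantity is the energy in the peaks of $Uv$. The second measures how unevenly the level sets of $|Uv|$ have been sampled. Letting $\lambda\to\infty$ shows that $\disc(v)\ge0$. By right continuity the supremum can be taken over rational $\lambda$, so it is measurable.

\begin{definition}[Screened model]
The screened model $\M^\star$ consists of the points $x\in\M$ that satisfy
\begin{align}
 \sum_{\ell\in\Z}2^\ell\int\spike(y-x)\,dQ_x^\ell(y)&\le\theta^3,\label{eq:test1}\\
 \sum_{\ell\in\Z}\sum_{n\ge0}2^{-n}\beta_\ell(x)\int e^{\disc(y-x)}\,dQ_x^{\ell+n}(y)&\le B.\label{eq:test2}
\end{align}
\end{definition}

A point is retained when its own denoising errors are spread out and fairly sampled. The set $\M^\star$ depends on $\omega$ and on the sample locations. It does not depend on $x_0$ or on $b$.

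\begin{theorem}[Screened Gen-RIP]\label{thm:rip}
There is an absolute constant $C$ with the following property. Consider any random orthonormal system, and let $\M,H,L,\delta,\varepsilon$ be as above. Assume that
\begin{equation}\label{eq:cond}
 \psi(L)\le 2^{-24}\,\frac{\delta^3\varepsilon}{H}
 \qquad\text{and}\qquad
 m\ge C\delta^{-4}L^2H\log\frac2\varepsilon .
\end{equation}
Then:
\begin{enumerate}
\item[(i)] $\PP(x\in\M^\star)\ge1-\varepsilon$ for every $x\in\M$;
\item[(ii)] almost surely, all $x,x'\in\M^\star$ satisfy
\[
 \Big|\frac1m\|SU(x-x')\|^2-\|x-x'\|^2\Big|\le\delta\|x-x'\|^2 .
\]
\end{enumerate}
\end{theorem}

Take $\delta=\frac12$. By Lemma~\ref{lem:tail}, we may choose $L^2=4\log(2^{31}H/\varepsilon)$ for a sign mask and $L^2=q(2^{27}H/\varepsilon)^{1/(q-1)}$ for a polynomial phase. With these choices and an absolute constant $C'$, condition \eqref{eq:cond} holds as soon as
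\begin{equation}\label{eq:rates}
 m\ge C'H\log\frac2\varepsilon\times
 \begin{cases}
 \log(2H/\varepsilon)&\text{for a sign mask},\\[2pt]
 q\,(H/\varepsilon)^{1/(q-1)}&\text{for a polynomial phase of degree }q .
 \end{cases}
\end{equation}
For fixed $\varepsilon$ this is $O(H\log H)$ for a sign mask and $O(H^2)$ for a chirp. A polynomial phase of degree about $\log H$ also gives $O(H\log H)$.

\begin{remark}
No random linear map into $\CC^m$ can satisfy (i) and (ii) with $m=o(H)$. Indeed, take $\delta=\varepsilon=\frac12$ and let $\M$ consist of $\lfloor e^H\rfloor$ orthonormal vectors. Some realization retains half of them. Their normalized images have mutual distances in $[1,\sqrt3]$, and comparing volumes gives $|\M|/2\le(1+2\sqrt3)^{2m}$.
\end{remark}

\subsection{Recovery Guarantees}

The decoder is least squares over the screened model. For a tolerance $\hat\varepsilon\ge0$, it returns any $\hat x\in\M^\star$ such that
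\begin{equation}\label{eq:decoder}
 \|SU\hat x-b\|\le\min_{x\in\M^\star}\|SUx-b\|+\hat\varepsilon .
\end{equation}

\begin{theorem}\label{thm:rec}
Assume \eqref{eq:cond} with $\delta=\frac12$, and fix $x_0\in\lnn$. With probability at least $1-3\varepsilon$, the set $\M^\star$ is nonempty and, for all $\eta\in\CC^m$ simultaneously, every $\hat x\in\M^\star$ satisfying \eqref{eq:decoder} with $b=SUx_0+\eta$ obeys
\[
 \|\hat x-x_0\|\le5\dist(x_0,\M)+\frac{3\|\eta\|+2\hat\varepsilon}{\sqrt m}.
\]
\end{theorem}

The theorem applies to a net of any compact model, for example the image of a compact set of coefficients under the solution map of a differential equation. For generators it gives the following.

\begin{corollary}[Generative priors]\label{cor:gen}
Let $r,\rho>0$, and consider one of two models $\mathcal K$.
\begin{enumerate}
\item[(a)] $\mathcal K=R(G)$, where $G$ is any Lipschitz map from the ball of radius $r$ in $\R^k$ to $\lnn$. Put
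\[
 H=k\log\big(3+2r\Lip(G)/\rho\big).
\]
\item[(b)] $\mathcal K=\{x\in R(G):\|x\|\le r\}$, where $G$ is a real ReLU network without biases, with widths $2\le k\le k_1\le\dots\le k_d$, followed by a linear map into $\lnn$. Put
\[
 H=kd\log(2ek_d/k)+k\log(1+2r/\rho).
\]
\end{enumerate}
Then $\mathcal K$ contains a $\rho$-net $\M$ with $\log|\M|\le H$. Use a sign mask or a polynomial phase, with $\delta=\frac12$ and with $L$ and $m$ as in \eqref{eq:rates}. For each $x_0\in\lnn$, with probability at least $1-3\varepsilon$ and for all $\eta$, the decoder \eqref{eq:decoder} satisfies
\begin{equation}\label{eq:final}
 \|\hat x-x_0\|\le5\dist(x_0,\mathcal K)+5\rho+\frac{3\|\eta\|+2\hat\varepsilon}{\sqrt m}.
\end{equation}
\end{corollary}

Case (a) includes smooth activations, function-valued hidden layers and coordinate networks, and the range may span an infinite-dimensional space. Case (b) is the architecture of \cite{APS}, and there the sample size does not depend on the weights. In both cases the law of the measurements is the same for all generators.

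If the prior is a probability distribution, the screening never has to be carried out.

\begin{corollary}[Posterior sampling]\label{cor:post}
Let $x_0$ be a random element of $\lnn$, independent of $(\omega,\xi_1,\dots,\xi_m)$. Suppose that a union of at most $e^H$ balls of radius $\rho$, with $H\ge1$, contains $x_0$ with probability at least $1-\varepsilon$. Let $\eta$ be a random vector with $\PP(\|\eta\|>\tau\sqrt m)\le\varepsilon$, and assume \eqref{eq:cond} with $\delta=\frac12$. If $\hat x$ is drawn from the conditional law of $x_0$ given $(\omega,\xi_1,\dots,\xi_m,b)$, then
\[
 \PP\big(\|\hat x-x_0\|\le10\rho+6\tau\big)\ge1-10\varepsilon .
\]
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

The next result explains the roles of the modulation and of the screening.

\begin{proposition}\label{prop:lower}
Let $\gamma\in(0,1)$ and let $k$ be sufficiently large in terms of $\gamma$. In each of the following settings there is an $8$-Lipschitz map $G$ from the unit ball of $\R^k$ to $\lnn$, with $0\in R(G)$, that has the stated property.
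\begin{enumerate}
\item[(i)] \emph{No modulation.} Let $F$ be a fixed unitary operator on $\lnn$. Suppose that $m\le4^k/10$ coordinates of $Fx_0$ are observed without noise, at indices drawn from any distribution. For every decoder there is $x_0\in R(G)$ for which the error is at least $\frac12$ with probability at least $0.45$.
\item[(ii)] \emph{Sign mask,} with $\phi_j(\xi)=e^{2\pi ij\xi}$. If $m\le\gamma k^2/16$, then with probability at least $0.9$ the range $R(G)$ contains a unit vector $v$ with $\frac1m\|SUv\|^2\le\gamma$.
\item[(iii)] \emph{Chirp.} The conclusion of (ii) holds whenever $m\le2^{k/4}$.
\end{enumerate}
\end{proposition}

In (ii) and (iii) the Gen-RIP fails for the pair $(v,0)$, with any constant below $1-\gamma$. Ordinary least squares over $R(G)$ fails too, even for the single signal $x_0=0$. Indeed, the noise $\eta=SUv$ has $\|\eta\|/\sqrt m\le\sqrt\gamma$, and it makes $v$ an exact minimizer, with error $1$. For the same generators and the same noise, Corollary~\ref{cor:gen} gives error at most $5\rho+3\sqrt\gamma$. For fixed $\rho$ and $\varepsilon$, it does so from $O(k\log k)$ samples with a mask and from $O(k^2)$ samples with a chirp.

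The quadratic cost in (ii) is an effect of high resolution, since the bound from \cite{KW,HR} is nearly linear when $N$ is polynomial in $k$. This resembles the finding in \cite{APS} that low-resolution generators are more stable when data are scarce, although those experiments use no modulation.

\section{Proofs}\label{sec:proofs}

We use three standard facts about relative entropy. It does not increase under measurable maps. Pinsker's inequality states that $|Q'(E)-Q(E)|\le\sqrt{\KL(Q'\|Q)/2}$ for every event $E$. Finally, for bounded measurable $f$, the Donsker--Varadhan inequality states that
\begin{equation}\label{eq:DV}
 \int f\,dQ'\le\KL(Q'\|Q)+\log\int e^f\,dQ .
\end{equation}

\subsection{Tails, denoising and discrepancy}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
By continuity in $L^2$, it suffices to consider finitely supported unit vectors $v$.

For a sign mask, fix $\xi$ and apply Hoeffding's inequality to the real and imaginary parts of $Uv(\xi)$. This gives $\PP(|Uv(\xi)|>t)\le4e^{-t^2/4}$. Therefore
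\[
 \E(|Uv(\xi)|-L)_+^2\le\int_0^\infty 8t\,e^{-(L+t)^2/4}\,dt\le16e^{-L^2/4}.
\]

For a polynomial phase, expand $(Uv)^q$ as a trigonometric polynomial in $(\xi,\omega_2,\dots,\omega_q)$. The tuple $(j_1,\dots,j_q)$ contributes $v_{j_1}\cdots v_{j_q}$ at the frequency $(j_1^n+\dots+j_q^n)_{n=1}^q$. By Newton's identities, this frequency determines the tuple up to order. Parseval's identity and the Cauchy--Schwarz inequality give
\[
 \E\int|Uv|^{2q}\,d\mu\le q!\sum_{j_1,\dots,j_q}|v_{j_1}\cdots v_{j_q}|^2=q!\le q^{q-1}.
\]
It remains to use $(t-L)_+^2\le t^{2q}/L^{2q-2}$ for $t\ge0$.
\end{proof}

The next lemma is the only information we need about the geometry of $\M$. Nearby points have similar denoising laws, and the denoising errors at all scales together cost only $2H$.

\begin{lemma}\label{lem:denoise}
For all $x,x'\in\M$ and $\ell\in\Z$,
\[
 \KL(Q_{x'}^\ell\|Q_x^\ell)\le2^\ell\|x-x'\|^2,\qquad
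 \sum_{j\in\Z}h_j(x)\le2H,\qquad \sum_{j\in\Z}\beta_j(x)\le3 .
\]
\end{lemma}

\begin{proof}
The relative entropy between $N(sx',sI)$ and $N(sx,sI)$ is $s\|x-x'\|^2/2$. Average over $s\le2^{\ell+1}$ and apply the map $a$ to obtain the first bound.

For the second bound, define
\[
 \Phi(s,z)=\log\sum_{u\in\M}\exp\big(\langle z,u-x\rangle-s\|u-x\|^2/2\big).
\]
The term $u=x$ shows that $\Phi\ge0$. Also $\Phi(0,0)\le H$ and $\nabla_z\Phi(s,z)=a(s,sx+z)-x$. Each summand is annihilated by $\partial_s+\frac12\Delta_z$, and hence
\[
 \partial_s\Phi+\tfrac12\Delta_z\Phi=-\tfrac12\|\nabla_z\Phi\|^2 .
\]
These derivatives are bounded because $\M$ is finite. Gaussian integration by parts therefore gives
\[
 \frac{d}{ds}\E\,\Phi(s,\sqrt s\,g)=-\tfrac12\E\|a(s,sx+\sqrt s\,g)-x\|^2 .
\]
Integrating in $s$, we find
\[
 \sum_jh_j(x)=\int_0^\infty\E\|a(s,sx+\sqrt s\,g)-x\|^2\,ds\le2H .
\]
The third bound follows from the second and from $|\M|\le e^H$.
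\end{proof}

\begin{lemma}\label{lem:disc}
For each fixed $v\in V$, we have $\E\,e^{\disc(v)}\le7\theta^{-2}$.
\end{lemma}

\begin{proof}
Condition on $\omega$, and let $p(\lambda)=\mu(|Uv|>\lambda)$. Let $\zeta_1,\dots,\zeta_m$ be independent and uniform on $[0,1]$, and put $N(p)=\#\{i:\zeta_i<p\}$. By the quantile representation, the process $m\hat\mu(|Uv|>\lambda)$, $\lambda\ge0$, has the same law as $N(p(\lambda))$. So $\disc(v)$ is stochastically dominated by $\sup_{p\in[0,1]}Y(p)$, where
\[
 Y(p)=\theta|N(p)-mp|-2\theta^2mp .
\]
For $|t|\le1$ we have $\E e^{t(N(p)-mp)}\le\exp(mp(e^t-1-t))\le e^{t^2mp}$. Hence $\E e^{Y(p)}\le2e^{-\theta^2mp}$.

Let $j/m\le p\le(j+1)/m$. If $N(p)\ge mp$, monotonicity of $N$ gives $Y(p)\le Y((j+1)/m)+\theta+2\theta^2$. Otherwise it gives $Y(p)\le Y(j/m)+\theta$. In both cases the added term is at most $1$, so
\[
 \E\,e^{\disc(v)}\le 2e\sum_{j=0}^m e^{-\theta^2j}\le2e(1+\theta^{-2})\le7\theta^{-2}.\qedhere
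\]
\end{proof}

\subsection{The screened restricted isometry property}

\begin{proof}[Proof of Theorem~\ref{thm:rip}(i)]
The laws $Q_x^\ell$ and the weights $\beta_\ell(x)$ are deterministic, and $\E\spike(v)\le2\psi(L)\|v\|^2$ for each fixed $v$. By Tonelli's theorem and Lemma~\ref{lem:denoise}, the left side of \eqref{eq:test1} has expectation at most
\[
 4H\psi(L)\le2^{-22}\delta^3\varepsilon=\varepsilon\theta^3/2 .
\]
By Lemmas~\ref{lem:denoise} and~\ref{lem:disc}, the left side of \eqref{eq:test2} has expectation at most $3\cdot2\cdot7\theta^{-2}=\varepsilon B/2$. By Markov's inequality, each test fails with probability at most $\varepsilon/2$.
\end{proof}

Part (ii) is deterministic. To compare $\mu$ and $\hat\mu$ on a level set of $|U(x'-x)|$, we replace $x'$ by a denoised copy $y$. Test \eqref{eq:test1} for $x'$ ensures that this hardly moves the level set. Test \eqref{eq:test2} for $x$, together with a change of measure, ensures that the level sets of $|U(y-x)|$ are fairly sampled. Higher levels tolerate a noisier copy, for which the change of measure is cheaper.

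\begin{proof}[Proof of Theorem~\ref{thm:rip}(ii)]
Fix $\omega$, the sample locations, and distinct points $x,x'\in\M^\star$. Put
\[
 \sigma=\|x'-x\|,\quad w=|U(x'-x)|,\quad \ell=\ell(x,x'),\quad h=h_\ell(x),\quad\beta=\beta_\ell(x).
\]
Then $2^\ell\sigma^2\le\frac12$, $2^{-\ell}\le4\sigma^2$, and $\max\{h/H,e^{-H}\}\le\beta\le3$. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$, so that $\|w\|_\mu=\sigma$. Throughout, $(\nu,\nu')$ denotes either $(\mu,\hat\mu)$ or $(\hat\mu,\mu)$.

\smallskip
\emph{Step 1: truncating $w$.}
By Markov's inequality and \eqref{eq:test1} for $x$, the set of $y$ with
\[
 \|y-x\|^2\le32h\sigma^2\quad\text{and}\quad\spike(y-x)\le32\theta^3\sigma^2
\]
has $Q_x^\ell$-measure at least $\frac34$. By Lemma~\ref{lem:denoise} and Pinsker's inequality, its $Q_{x'}^\ell$-measure is at least $\frac14$. By \eqref{eq:test1} for $x'$, the set of $y$ with $\spike(y-x')\le32\theta^3\sigma^2$ has $Q_{x'}^\ell$-measure at least $\frac78$. So some point $y_*$ belongs to both sets.

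Put $\Lambda=L(\|y_*-x\|+\|y_*-x'\|)$. Then
\begin{equation}\label{eq:Lambda}
 \Lambda^2\le L^2(2\|y_*-x\|+\sigma)^2\le(256h+2)L^2\sigma^2 .
\end{equation}
By the triangle inequality,
\[
 (w-\Lambda)_+\le\big(|U(y_*-x)|-L\|y_*-x\|\big)_++\big(|U(y_*-x')|-L\|y_*-x'\|\big)_+ .
\]
The right side has $L^2(\nu)$-norm at most $2\sqrt{32\theta^3}\,\sigma$, which is at most $\theta\sigma$ because $\theta\le1/128$. Hence
\begin{equation}\label{eq:trunc}
 \|w\|_\nu\le\|\min\{w,\Lambda\}\|_\nu+\theta\sigma .
\end{equation}

\smallskip
\emph{Step 2: a chain converging to $x'$.}
Let $n\ge0$. Test \eqref{eq:test2} for $x$ gives $\int e^{\disc(y-x)}\,dQ_x^{\ell+n}(y)\le2^nB/\beta$. By \eqref{eq:DV} and Lemma~\ref{lem:denoise},
\[
 \int\disc(y-x)\,dQ_{x'}^{\ell+n}(y)\le2^{n-1}+n\log2+\log\frac B\beta\le2^n+\log\frac B\beta .
\]
Consider the three nonnegative functions $\|y-x'\|^2$, $\spike(y-x')$ and $\disc(y-x)$. By Markov's inequality, there is a point $y_n$ at which each is at most four times its $Q_{x'}^{\ell+n}$-mean. Put $r_n=\|y_n-x'\|$. Lemma~\ref{lem:denoise} and test \eqref{eq:test1} for $x'$ yield
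\begin{align}
 \sum_{n\ge0}2^nr_n^2&\le4\cdot2^{-\ell}\sum_{n\ge0}h_{\ell+n}(x')\le32H\sigma^2,\label{eq:c1}\\
 \sum_{n\ge0}\spike(y_n-x')&\le4\cdot2^{-\ell}\theta^3\le16\theta^3\sigma^2,\label{eq:c2}\\
 \disc(y_n-x)&\le4\Big(2^n+\log\frac B\beta\Big).\label{eq:c3}
\end{align}
In particular $r_n\to0$.

\smallskip
\emph{Step 3: comparing level sets.}
Put $w_n=|U(y_n-x)|$ and $f_n=(|U(y_n-x')|-Lr_n)_+$, so that $|w-w_n|\le Lr_n+f_n$. For both choices of $(\nu,\nu')$ and all $t\ge0$, the definition of $\disc$ implies
\begin{equation}\label{eq:discuse}
 (1-2\theta)\,\nu(w_n>t)\le\nu'(w_n>t)+\frac{\disc(y_n-x)}{\theta m}.
\end{equation}
For $\lambda>0$, let $n=n(\lambda)$ be the least index with $Lr_n\le\theta\lambda$. Outside the set $\{f_n>\theta\lambda\}$ we have $|w-w_n|\le2\theta\lambda$, and hence
\[
 w>(1+4\theta)\lambda\ \Longrightarrow\ w_n>(1+2\theta)\lambda\ \Longrightarrow\ w>\lambda .
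\]
Using \eqref{eq:discuse} with $t=(1+2\theta)\lambda$, we obtain
\[
 (1-2\theta)\,\nu\big(w>(1+4\theta)\lambda\big)\le\nu'(w>\lambda)+(\mu+\hat\mu)(f_n>\theta\lambda)+\frac{\disc(y_n-x)}{\theta m}.
\]
Multiply by $2\lambda$ and integrate over $0<\lambda<\Lambda$. The left side becomes
\[
 \frac{1-2\theta}{(1+4\theta)^2}\,\big\|\min\{w,(1+4\theta)\Lambda\}\big\|_\nu^2\ge(1-10\theta)\|\min\{w,\Lambda\}\|_\nu^2 .
\]
The first term on the right contributes at most $\|w\|_{\nu'}^2$. By \eqref{eq:c2}, the second contributes at most
\[
 \sum_{n\ge0}\int_0^\infty2\lambda\,(\mu+\hat\mu)(f_n>\theta\lambda)\,d\lambda=\theta^{-2}\sum_{n\ge0}\spike(y_n-x')\le16\theta\sigma^2 .
\]
By \eqref{eq:c3}, the third contributes at most
\[
 \mathcal E:=\frac4{\theta m}\Big(\int_0^\Lambda2\lambda\,2^{n(\lambda)}\,d\lambda+\Lambda^2\log\frac B\beta\Big).
\]

\smallskip
\emph{Step 4: the cost of the chain.}
If $n(\lambda)=n\ge1$, then $\lambda<Lr_{n-1}/\theta$ by minimality. So \eqref{eq:c1} gives
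\[
 \int_0^\Lambda2\lambda\,2^{n(\lambda)}\,d\lambda\le\Lambda^2+\frac{L^2}{\theta^2}\sum_{n\ge1}2^nr_{n-1}^2\le\Lambda^2+\frac{64L^2H\sigma^2}{\theta^2}.
\]
Since $h\le2H$ and $H\ge1$, inequality \eqref{eq:Lambda} gives $\Lambda^2\le514L^2H\sigma^2$. The two lower bounds on $\beta$ give $h\log(1/\beta)\le H/e$ and $\log(1/\beta)\le H$. Since $B/\beta\ge1$, it follows that
\[
 \Lambda^2\log\frac B\beta\le(256h+2)L^2\sigma^2\log\frac B\beta\le(514\log B+97)L^2H\sigma^2 .
\]
Altogether,
\[
 \mathcal E\le\frac{4L^2H\sigma^2}{\theta m}\big(64\theta^{-2}+611+514\log B\big).
\]
The bracket is at most an absolute constant times $\theta^{-2}\log(2/\varepsilon)$. By \eqref{eq:cond}, we have $\mathcal E\le\theta\sigma^2$ if $C$ is large enough. Step 3 now gives
\begin{equation}\label{eq:key}
 (1-10\theta)\|\min\{w,\Lambda\}\|_\nu^2\le\|w\|_{\nu'}^2+17\theta\sigma^2 .
\end{equation}

\smallskip
\emph{Step 5: conclusion.}
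Take $(\nu,\nu')=(\mu,\hat\mu)$ in \eqref{eq:trunc} and \eqref{eq:key}. Then
\[
 \|w\|_{\hat\mu}^2\ge\big((1-10\theta)(1-\theta)^2-17\theta\big)\sigma^2\ge(1-29\theta)\sigma^2 .
\]
Next take $(\nu,\nu')=(\hat\mu,\mu)$. Then \eqref{eq:key} gives $\|\min\{w,\Lambda\}\|_{\hat\mu}^2\le(1+30\theta)\sigma^2$, and \eqref{eq:trunc} gives
\[
 \|w\|_{\hat\mu}^2\le(1+16\theta)^2\sigma^2\le(1+34\theta)\sigma^2 .
\]
Since $34\theta\le\delta$ and $\|w\|_{\hat\mu}^2=\frac1m\|SU(x'-x)\|^2$, the proof is complete.
\end{proof}

\subsection{Recovery bounds}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Fix a point $x_*\in\M$ nearest to $x_0$, and put $x^\perp=x_0-x_*$. By Theorem~\ref{thm:rip}, $x_*\in\M^\star$ with probability at least $1-\varepsilon$. The same theorem, applied to the set $\{0,x^\perp\}$, gives $\|SUx^\perp\|^2\le\frac32m\|x^\perp\|^2$ with probability at least $1-2\varepsilon$.

Suppose that both events occur. Comparing $\hat x$ with $x_*$ in \eqref{eq:decoder}, we get
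\[
 \sqrt{m/2}\,\|\hat x-x_*\|\le\|SU(\hat x-x_*)\|\le2\|SUx_*-b\|+\hat\varepsilon\le2\|SUx^\perp\|+2\|\eta\|+\hat\varepsilon .
\]
Hence $\|\hat x-x_0\|\le(1+2\sqrt3)\|x^\perp\|+\sqrt{2/m}\,(2\|\eta\|+\hat\varepsilon)$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
By comparison of volumes, every subset of a $k$-dimensional ball of radius $r$ contains a $t$-net with at most $(1+2r/t)^k$ points. In case (a), apply this to the latent ball with $t=\rho/\Lip(G)$ and take the image under $G$; a constant $G$ needs only one point. In case (b), $R(G)$ is a union of at most $(2ek_d/k)^{kd}$ convex cones of dimension at most $k$; see \cite[Lemma S2.2]{Berk22} and \cite[Lemma 4.1]{APS}. Take a $\rho$-net of the part of $\mathcal K$ in each cone. In both cases $\dist(x_0,\M)\le\dist(x_0,\mathcal K)+\rho$, and Theorem~\ref{thm:rec} gives \eqref{eq:final}.
\end{proof}

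\begin{proof}[Proof of Corollary~\ref{cor:post}]
Let $\M$ be the set of centres, and write $\mathcal D=(\omega,\xi_1,\dots,\xi_m,b)$. Let $\tilde x(\mathcal D)$ be the exact minimizer in \eqref{eq:decoder}, with ties broken in a fixed order, and let it be $0$ if $\M^\star$ is empty. Applying Theorem~\ref{thm:rec} conditionally on $x_0$, we obtain
\[
 \PP\big(\|x_0-\tilde x(\mathcal D)\|\le5\rho+3\tau\big)\ge1-5\varepsilon .
\]
The pairs $(\hat x,\mathcal D)$ and $(x_0,\mathcal D)$ have the same law, so the same bound holds with $\hat x$ in place of $x_0$. A union bound and the triangle inequality finish the proof.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Any family of at most $4^k$ unit vectors $v_c$ lies, together with $0$, in the range of an $8$-Lipschitz generator. Indeed, a maximal $\frac14$-separated subset of the unit ball of $\R^k$ has at least $4^k$ points. Assign distinct such points $z_c$ to the vectors, and set
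\[
 G(z)=\sum_c(1-8\|z-z_c\|)_+\,v_c .
\]
The summands are nonzero on disjoint open balls. So $G$ is $8$-Lipschitz, $G(z_c)=v_c$, and $G$ vanishes on the boundaries of these balls. It remains to choose the vectors. Below, $(e_j)$ is the canonical basis and $|t|_\TT$ is the distance from $t$ to $\Z$.

\smallskip
(i) Take $v_c=F^*e_c$ for $1\le c\le4^k$. Some index $c$ is sampled with probability at most $m/4^k\le0.1$. When it is not sampled, $v_c$ and $0$ give the same data, and the output is at distance at least $\frac12$ from one of them. So one of these two signals has the stated failure probability.

\smallskip
(ii) For an integer $P\ge2$, take the $4^k$ vectors
\[
 v_{n,\kappa}=k^{-1/2}\sum_{j=1}^k\kappa_je_{jP^n},\qquad1\le n\le2^k,\quad\kappa\in\{-1,1\}^k .
\]
For each $n$, the choice $\kappa_j=\omega_{jP^n}$ cancels the mask. It gives $|Uv_{n,\kappa}(\xi)|^2=K(P^n\xi)$, where
\[
 K(t)=\frac1k\Big|\sum_{j=1}^ke^{2\pi ijt}\Big|^2\le\frac1{4k|t|_\TT^2}.
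\]
Let $t_1,\dots,t_m$ be independent and uniform on $\TT$, and let $u=2/(\gamma k)$, which is at most $\frac14$ for large $k$. The event that $|t_i|_\TT>u$ for all $i$ has probability $(1-2u)^m\ge e^{-4um}\ge e^{-k/2}$. Conditionally on this event, each $K(t_i)$ has mean at most $1/(ku)=\gamma/2$. By Markov's inequality,
\[
 \PP\Big(\frac1m\sum_iK(t_i)<\gamma\Big)\ge\tfrac12e^{-k/2}.
\]
Among $2^k$ independent repetitions, at least one succeeds with probability at least $1-\exp(-2^{k-1}e^{-k/2})$. This exceeds $0.95$ for large $k$.

As $P\to\infty$, the array $(P^n\xi_i)_{n\le2^k,\,i\le m}$ converges in law to an array of independent uniform variables. Indeed, each of its nontrivial Fourier coefficients is eventually zero, because a nonzero integer polynomial does not vanish at large $P$. The event that some repetition succeeds is open. By the portmanteau theorem it has probability at least $0.9$ for large $P$, and one $P$ serves the finitely many admissible values of $m$.

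\smallskip
(iii) Let $N=\lfloor4^{k/3}\rfloor$, and take
\[
 v_c=N^{-1/2}\sum_{j=1}^Ne^{-2\pi icj^2/N^3}e_j,\qquad0\le c<N^3 .
\]
Choose $c$ with $|\omega_2-c/N^3|_\TT\le N^{-3}$. The remaining quadratic phase in each term is at most $2\pi/N$, so
\[
 |Uv_c(\xi)|\le N^{-1/2}\Big(\frac1{2|\xi|_\TT}+2\pi\Big).
\]
With probability at least $0.9$, all the samples satisfy $|\xi_i|_\TT\ge1/(20m)$. Then $\frac1m\|SUv_c\|^2\le(17m)^2/N$. This is at most $\gamma$ when $m\le2^{k/4}$ and $k$ is large.
\end{proof}

\section{Conclusions}\label{sec:concl}

After one random sign modulation, Fourier sampling recovers each signal near a compact model at the Gaussian rate, up to one logarithm. The number of samples depends on the model only through its metric entropy, and it is the same at every resolution. The Gen-RIP does not reveal this, because in infinite dimension it can be destroyed by a few candidates that happen to align with the modulation. Each of them is unlikely to be the true signal, and the decoder can identify and discard them before looking at the data.

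Several questions remain. We do not know whether the factor $\log H$ is needed for a sign mask, or whether $H^2$ is the right order for a chirp. The numerical constants and the power of $\delta$ have not been optimized. For ReLU networks, it would be desirable to remove the additive term $\rho$, which is absent from the coherence-based bound of \cite{APS}. Finally, the tests that define $\M^\star$ are built from a Gaussian denoiser, which is the object that a diffusion model learns. Whether a learned denoiser leads to an efficient screening procedure is open.

\begin{thebibliography}{99}

\bibitem{ACD} B. Adcock, J. M. Cardenas and N. Dexter, \emph{A unified framework for learning with nonlinear model classes from arbitrary linear samples}, arXiv:2311.14886.

\bibitem{AH} B. Adcock and N. Huang, \emph{How many measurements are enough? Bayesian recovery in inverse problems with general distributions}, NeurIPS, 2025.

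\bibitem{AC} N. Ailon and B. Chazelle, \emph{The fast Johnson--Lindenstrauss transform and approximate nearest neighbors}, SIAM J. Comput. 39 (2009).

\bibitem{APS} P. Angella, V. P. Pastore and M. Santacesaria, \emph{Infinite dimensional generative sensing}, arXiv:2603.03196.

\bibitem{AB} J.-Y. Audibert and O. Bousquet, \emph{Combining PAC-Bayesian and generic chaining bounds}, J. Mach. Learn. Res. 8 (2007).

\bibitem{BLM} A. S. Bandeira, M. E. Lewis and D. G. Mixon, \emph{Discrete uncertainty principles and sparse signal processing}, J. Fourier Anal. Appl. 24 (2018).

\bibitem{Berk22} A. Berk, S. Brugiapaglia, B. Joshi, Y. Plan, M. Scott and \"O. Yilmaz, \emph{A coherence parameter characterizing generative compressed sensing with Fourier measurements}, IEEE J. Sel. Areas Inf. Theory 3 (2022).

\bibitem{Berk23} A. Berk, S. Brugiapaglia, Y. Plan, M. Scott, X. Sheng and \"O. Yilmaz, \emph{Model-adapted Fourier sampling for generative compressed sensing}, arXiv:2310.04984.

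\bibitem{BLLMR} J. B\l asiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao, \emph{An improved lower bound for sparse reconstruction from subsampled Hadamard matrices}, FOCS, 2019.

\bibitem{Bora} A. Bora, A. Jalal, E. Price and A. G. Dimakis, \emph{Compressed sensing using generative models}, ICML, 2017.

\bibitem{Bourgain} J. Bourgain, \emph{An improved estimate in the restricted isometry problem}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, Springer, 2014.

\bibitem{CRT} E. J. Cand\`es, J. Romberg and T. Tao, \emph{Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information}, IEEE Trans. Inform. Theory 52 (2006).

\bibitem{DD} A. DeLise and N. Dexter, \emph{Active learning for conditional generative compressed sensing}, arXiv:2605.05435.

\bibitem{Eldan} R. Eldan, \emph{Thin shell implies spectral gap up to polylog via a stochastic localization scheme}, Geom. Funct. Anal. 23 (2013).

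\bibitem{HR} I. Haviv and O. Regev, \emph{The restricted isometry property of subsampled Fourier matrices}, SODA, 2016.

\bibitem{JMRI} A. Jalal, M. Arvinte, G. Daras, E. Price, A. G. Dimakis and J. Tamir, \emph{Robust compressed sensing MRI with deep generative priors}, NeurIPS, 2021.

\bibitem{JKDP} A. Jalal, S. Karmalkar, A. G. Dimakis and E. Price, \emph{Instance-optimal compressed sensing via posterior sampling}, ICML, 2021.

\bibitem{JLDC} A. Jalal, L. Liu, A. G. Dimakis and C. Caramanis, \emph{Robust compressed sensing using generative models}, arXiv:2006.09461.

\bibitem{KKP} A. Kamath, S. Karmalkar and E. Price, \emph{Lower bounds for compressed sensing with generative models}, arXiv:1912.02938.

\bibitem{KW} F. Krahmer and R. Ward, \emph{New and improved Johnson--Lindenstrauss embeddings via the restricted isometry property}, SIAM J. Math. Anal. 43 (2011).

\bibitem{LS} Z. Liu and J. Scarlett, \emph{Information-theoretic lower bounds for compressive sensing with generative models}, arXiv:1908.10744.

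\bibitem{MN} M. Mendel and A. Naor, \emph{Ramsey partitions and proximity data structures}, J. Eur. Math. Soc. 9 (2007).

\bibitem{Oliveira} R. I. Oliveira, \emph{The lower tail of random quadratic forms with applications to ordinary least squares}, Probab. Theory Related Fields 166 (2016).

\bibitem{ORS} S. Oymak, B. Recht and M. Soltanolkotabi, \emph{Isometric sketching of any set via the restricted isometry property}, Inf. Inference 7 (2018).

\bibitem{PSY} Y. Plan, M. S. Scott and \"O. Yilmaz, \emph{Partially deterministic sampling for compressed sensing with denoising guarantees}, arXiv:2604.04802.

\bibitem{PuyMRI} G. Puy, J. P. Marques, R. Gruetter, J.-P. Thiran, D. Van De Ville, P. Vandergheynst and Y. Wiaux, \emph{Spread spectrum magnetic resonance imaging}, IEEE Trans. Med. Imaging 31 (2012).

\bibitem{Puy} G. Puy, P. Vandergheynst, R. Gribonval and Y. Wiaux, \emph{Universal and efficient compressed sensing by spread spectrum and application to realistic Fourier imaging techniques}, EURASIP J. Adv. Signal Process. (2012).

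\bibitem{Romberg} J. Romberg, \emph{Compressive sensing by random convolution}, SIAM J. Imaging Sci. 2 (2009).

\bibitem{RHSA} J. Rowbottom, N. Huang, C.-B. Sch\"onlieb and B. Adcock, \emph{Christoffel-DPS: optimal sensor placement in diffusion posterior sampling for arbitrary distributions}, arXiv:2605.06861.

\bibitem{Verdu} S. Verd\'u, \emph{Mismatched estimation and relative entropy}, IEEE Trans. Inform. Theory 56 (2010).

\bibitem{Zygmund} A. Zygmund, \emph{On Fourier coefficients and transforms of functions of two variables}, Studia Math. 50 (1974).

\end{thebibliography}

\end{document}
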